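# Sharp radii of order optimality for nonlinear Tikhonov regularization under center-type Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the initial guess may lie from the solution if Tikhonov regularization with the a posteriori rule of Scherzer, Engl and Kunisch is to be order optimal in the worst case. We assume the two center-type Lipschitz conditions of Argyros et al. (RACSAM 113:2813–2826, 2019), with constants $L_0$ and $L_1$, and a Hölder source condition of order $0<\nu\le1$ at the initial guess. With $L_s=L_0^{1-s}L_1^s$, the critical distance is $1/L_\nu$ if $L_0\le L_1$ and $1/L_{(1-\nu)/3}$ if $L_0>L_1$. We also find the critical distances for the best choice of the parameter and for arbitrary methods, and all three can differ. For distances strictly between $1/L_0$ and $1/L_1$ we compute the exact worst-case convergence exponent of Tikhonov regularization with the best parameter. It depends on the distance and on the two constants.

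**Keywords** Nonlinear ill-posed problems · Tikhonov regularization · A posteriori parameter choice · Center-Lipschitz condition

**Mathematics Subject Classification** 65J20 · 65J15 · 47J06

## 1 Introduction

Argyros, Cho, George and Xiao [1] studied Tikhonov regularization of the ill-posed equation

$$F(x)=y \tag{1.1}$$

under hypotheses centered at the initial guess $x_0$. Throughout, $X$ and $Y$ are real Hilbert spaces, $F:D(F)\subseteq X\to Y$ is Fréchet differentiable, $y=F(\hat x)$, and the data satisfy $\|y^\delta-y\|\le\delta$. We assume that

$$\|F(x)-y^\delta\|^2+\alpha\|x-x_0\|^2 \tag{1.2}$$

has a global minimizer for every $\alpha>0$, and we write $x_\alpha^\delta$ for any such minimizer.

The parameter in [1] is a root of $f(\alpha)=c\delta^2$, where

$$f(\alpha)=\alpha\langle \omega,(\alpha I+BB^*)^{-1}\omega\rangle,\qquad \omega=F(x_\alpha^\delta)-y^\delta,\quad B=F'(x_\alpha^\delta). \tag{1.3}$$

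This choice is due to Raus [12] and Gfrerer [4] for linear problems and to Scherzer, Engl and Kunisch [13] for nonlinear ones. As we do not assume that minimizers are unique, we state it in a form that needs no continuity of $f$, following the sequential discrepancy principle [6]. Put $x_\infty^\delta=x_0$ and $f(\infty)=\|F(x_0)-y^\delta\|^2$.

**Rule 1** Fix $c>1$. Accept $(\alpha,x_\alpha^\delta)$, $0<\alpha\le\infty$, if

1. $f(\alpha)\le c\delta^2$, and
2. either $\alpha\ge1$, or $f(\alpha')\ge c\delta^2$ for some $\alpha'\in[\alpha,2\alpha]$ and some minimizer $x_{\alpha'}^\delta$.

Every root of $f(\alpha)=c\delta^2$ is accepted. So is the first $\alpha$ among $1,\frac12,\frac14,\dots$ that satisfies condition 1, which exists by (2.1) and (2.2) below.

Let $A=F'(x_0)$ and $T=A^*A$, and scale $F$ so that $\|A\|\le1$. Our first hypothesis is Assumption 1.2 of [1], where $L_1$ is called $L_0^*$.

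**Assumption 1.1** The open ball $U=B(x_0,r)$ lies in $D(F)$. There are $L_0,L_1>0$ such that, for all $x\in U$ and $w\in X$, there exist $\varphi,\varphi_1\in X$ with

1. $[F'(x)-A]w=A\varphi$ and $\|\varphi\|\le L_0\|x-x_0\|\|w\|$;
2. $[F'(x)^*-A^*]Aw=T\varphi_1$ and $\|\varphi_1\|\le L_1\|x-x_0\|\|w\|$.

**Assumption 1.2** We have $\|\hat x-x_0\|\le\rho$ and $\hat x-x_0=T^\nu v$ with $\|v\|\le E$. Here $0<\rho<r$, $E\ge\rho$ and $0<\nu\le1$.

Put $\kappa(\nu)=2\nu/(2\nu+1)$, so that $\delta^{\kappa(\nu)}$ is the optimal order for linear problems [3]. Jin and Hou [8] and Tautenhahn and Jin [14] obtained this order for the choice (1.3). They used a condition comparing $F'$ at two variable points, a source condition at $\hat x$, and a smallness condition on $\|\hat x-x_0\|$. The analysis in [1] uses Assumption 1.1 and requires

$$(1+L_0r)(1+L_1r)<2. \tag{1.4}$$

More recently, Kaltenbacher [9] proved rates for a priori choices under range invariance and variational source conditions, and Jin [7] removed a smallness hypothesis from the saturation theorem for Morozov's principle.

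The smallness conditions in [1, 8, 14] are only shown to be sufficient. We ask how large $\rho$ can actually be, and what happens to the rate beyond that point.

Fix $L_0,L_1,\rho,r,E,\nu,c$. We compare three worst-case errors, in which the suprema run over all spaces, operators, solutions and data satisfying the hypotheses above.

- $\mathcal E_{\rm rule}(\delta)$ is the supremum of $\|x_\alpha^\delta-\hat x\|$ over the pairs accepted by Rule 1.
- $\mathcal E_{\rm Tik}(\delta)$ is the supremum of $\inf\|x_\alpha^\delta-\hat x\|$, the infimum being over all $\alpha$ and all minimizers. Thus $\mathcal E_{\rm Tik}\le\mathcal E_{\rm rule}$.
- $\mathcal E_{\rm opt}(\delta)$ is the supremum of $\|\hat x-\tilde x\|$, where both points satisfy Assumption 1.2 and $\|F(\hat x)-F(\tilde x)\|\le\delta$. The best worst-case error of any method lies between $\frac12\mathcal E_{\rm opt}(\delta)$ and $\mathcal E_{\rm opt}(2\delta)$.

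The answer is expressed through the means

$$L_s=L_0^{1-s}L_1^{s},\qquad 0\le s\le1 .$$

**Theorem 1.3** *Under Assumptions 1.1 and 1.2, define three radii as follows.*

| | $\rho_{\rm rule}$ | $\rho_{\rm Tik}$ | $\rho_{\rm opt}$ |
|---|---|---|---|
| $L_0\le L_1$ | $1/L_\nu$ | $1/L_\nu$ | $1/L_0$ |
| $L_0>L_1$ | $1/L_{(1-\nu)/3}$ | $1/L_{\min\{1/2,\,1-\nu\}}$ | $1/L_{1/2}$ |

*Let $\bullet$ stand for* rule, Tik *or* opt. *If $\rho<\rho_\bullet$, then $\mathcal E_\bullet(\delta)=O(\delta^{\kappa(\nu)})$. If $\rho>\rho_\bullet$, then there is $\kappa'<\kappa(\nu)$ with $\mathcal E_\bullet(\delta)\ge\delta^{\kappa'}$ for all small $\delta$.*

When $\rho$ lies strictly between $1/L_0$ and $1/L_1$, let $\sigma\in(0,1)$ solve $L_\sigma\rho=1$, that is,

$$\sigma=\frac{\ln(L_0\rho)}{\ln(L_0/L_1)} .$$

**Theorem 1.4** *Under Assumptions 1.1 and 1.2, the limits $k_\bullet=\lim_{\delta\to0}\ln\mathcal E_\bullet(\delta)/\ln\delta$ listed below exist and have the stated values.*

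| | Range | $k_{\rm opt}$ | $k_{\rm Tik}$ | $k_{\rm rule}$ |
|---|---|---|---|---|
| I | $L_0\rho<1,\ L_1\rho<1$ | $\kappa(\nu)$ | $\kappa(\nu)$ | $\kappa(\nu)$ |
| II | $L_0\rho<1<L_1\rho$ | $\kappa(\nu)$ | $\kappa(\min\{\nu,\sigma\})$ | $k_{\rm Tik}$ |
| III | $L_1\rho<1<L_0\rho,\ \sigma<\frac12$ | $\kappa(\nu)$ | $\kappa(\min\{\nu,1-\sigma\})$ | $\min\{k_{\rm Tik},\frac{2\nu}{3(\nu+\sigma)}\}$ |
| IV | $L_1\rho<1<L_0\rho,\ \sigma\ge\frac12$ | $\frac{\nu}{\nu+\sigma}$ | $\min\{\frac{\nu}{\nu+\sigma},\frac12\}$ | not determined |
| V | $L_0\rho>1,\ L_1\rho>1$ | $0$ | $0$ | $0$ |

These theorems add the following to the earlier results.

1. The radii cannot be enlarged, and the Lipschitz constants enter the exponent of the rate.
2. For $\nu<1$, Rule 1 can be order optimal even when one of $L_0\rho$ and $L_1\rho$ is arbitrarily large.
3. For $L_0>L_1$ and $\nu<1$, Rule 1 loses the optimal order strictly before Tikhonov regularization does.
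4. Every $c>1$ is allowed, and neither $F''$ nor continuity of $F'$ away from $x_0$ is used.

**Remark 1.5** Unlike [1], we treat only Hölder source conditions. Theorem 1.3 makes no assertion at $\rho=\rho_\bullet$, and we leave $k_{\rm rule}$ open in range IV.

Section 2 proves the upper bounds. Section 3 gives the examples that match them and completes the proofs of both theorems.

## 2 Error analysis

We take $x_0=0$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $L_0,L_1,\rho,r,E,\nu,c$ and the fixed exponents in the statement.

For a minimizer $x=x_\alpha^\delta$, put $e=x-\hat x$ and $\xi=y^\delta-y$. Comparison with $\hat x$ gives

$$\|\omega\|^2+\alpha\|x\|^2\le\delta^2+\alpha\|\hat x\|^2. \tag{2.1}$$

Hence $\|e\|\le2\rho+\delta/\sqrt\alpha$, and $x\in U$ if $\delta/\sqrt\alpha<r-\rho$ or $\|\omega\|\ge\delta$. Minimizing a quadratic shows that

$$f(\alpha)=\min_{h\in X}\big\{\|\omega-Bh\|^2+\alpha\|h\|^2\big\}\le\|\omega\|^2. \tag{2.2}$$

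We may assume that $A$ is injective. Indeed, let $An=0$ and $x\in U$. Then $F'(x)n$ lies in the range of $A$ by condition 1 of Assumption 1.1 and is orthogonal to it by condition 2. So $F$ is constant in $U$ along $N(A)$. Thus $\hat x$ and all minimizers in $U$ lie in $N(A)^\perp$, and restriction to that subspace does not change $f$.

Let $X_s$, $s\in\mathbb R$, be the Hilbert scale with norms $\|h\|_s=\|T^{-s}h\|$. Then $\|Ah\|=\|h\|_{-1/2}$, $\|A^*\xi\|_{1/2}\le\|\xi\|$, and $\|\hat x\|_s\le E$ for $s\le\nu$. The function $s\mapsto\ln\|h\|_s$ is convex, which is the interpolation inequality. Let $P_t$ be the spectral projection of $T$ for $[t,\infty)$ and let $Q_t=I-P_t$. For $s\le s'$,

$$\|Q_th\|_s\le t^{s'-s}\|h\|_{s'},\qquad \|P_th\|_{s'}\le t^{s-s'}\|h\|_s. \tag{2.3}$$

We use the Heinz inequality in the following form [5, 10]. If $\Phi$ is linear, $\|\Phi h\|\le a\|h\|$ and $\|T\Phi h\|\le b\|Th\|$ for all $h$, then $\|T^s\Phi h\|\le a^{1-s}b^s\|T^sh\|$ for $0\le s\le1$.

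**Lemma 2.1** *For $x,x'\in U$ there are linear operators $R(x,x')$ such that*

$$F(x)-F(x')=AR(x,x')(x-x'),\qquad F'(x)=AR(x,x).$$

*For $0\le s\le1$, the norm of $R(x,x')-I$ on $X_{-s}$ and that of $R(x,x')^*-I$ on $X_s$ are at most $L_sr$.*

*Proof* Condition 1 gives $F'(x)=A(I+\Phi(x))$ with $\Phi(x)$ linear and $\|\Phi(x)\|\le L_0r$. Condition 2 reads $\Phi(x)^*Tw=T\varphi_1$, so

$$|\langle T\Phi(x)h,w\rangle|=|\langle Th,\varphi_1\rangle|\le L_1r\|Th\|\|w\|.$$

The Heinz inequality bounds $\Phi(x)$ on $X_{-s}$ by $L_sr$, and duality gives the bound for $\Phi(x)^*$. Now put $R(x,x')=I+\int_0^1\Phi(x'+t(x-x'))\,dt$. The integral exists weakly, since the integrand is bounded and is measurable when tested against the dense range of $A^*$. □

Whenever a statement assumes $L_s\rho<1$, we decrease $r$ so that $L_sr<1$ as well. Neumann series then give uniformly bounded inverses of $R(x,x')$ on $X_{-s}$ and of $R(x,x')^*$ on $X_s$. The inverses for different $s$ agree on common elements.

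**Theorem 2.2** *Let $0<s\le1$, $L_s\rho<1$ and $\ell=\max\{1,2s\}$. Then*

$$\|x-x'\|_{-s}\lesssim\|x-x'\|^{1-2s/\ell}\,\|F(x)-F(x')\|^{2s/\ell},\qquad x,x'\in U, \tag{2.4}$$

*and $\mathcal E_{\rm opt}(\delta)\lesssim\delta^{2\nu/(2\nu+\ell)}$.*

*Proof* Let $z=R(x,x')(x-x')$. Then $\|x-x'\|_{-s}\lesssim\|z\|_{-s}$ and $\|z\|\lesssim\|x-x'\|$. Moreover, $\|z\|_{-s}\le\|z\|^{1-2s}\|Az\|^{2s}$ for $s\le\frac12$, and $\|z\|_{-s}\le\|Az\|$ for $s\ge\frac12$. This gives (2.4).

If both points satisfy Assumption 1.2, interpolation between $X_{-s}$ and $X_\nu$ gives $\|x-x'\|^{1+s/\nu}\lesssim\|x-x'\|_{-s}$. Combining this with (2.4) proves the second assertion. □

We call $\mu$ *attainable* if one of the following holds:

- **(a)** $\mu=\nu'/\max\{1,2s\}$, where $0<s\le1$, $0<\nu'\le\min\{\nu,s\}$ and $L_s\rho<1$;
- **(b)** $\frac12<\mu\le\nu$, $L_\mu\rho<1$ and $L_{1-\mu}\rho<1$.

Case (a) is handled by the usual variational argument from conditional stability (compare [2, 6]).

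**Lemma 2.3** *In case* (a), *every minimizer in $U$ satisfies*

$$(\|\omega\|^2+\alpha\|e\|^2)^{1/2}\le\delta+C\alpha^{\mu+1/2}.$$

*Proof* By interpolation and (2.4),

$$|\langle\hat x,e\rangle|\le E\|e\|^{1-\nu'/s}\|e\|_{-s}^{\nu'/s}\lesssim\|e\|^{1-2\mu}(\|\omega\|+\delta)^{2\mu}.$$

With $Z^2=\|\omega\|^2+\alpha\|e\|^2$, inequality (2.1) gives

$$Z^2\le\delta^2-2\alpha\langle\hat x,e\rangle\le\delta^2+C\alpha^{\mu+1/2}(Z+\delta).$$

Subtract $\delta^2$ and divide by $Z+\delta$. □

For a minimizer $x\in U$ we write $R=R(x,x)$, $\bar R=R(x,\hat x)$ and $z=\bar Re$. Then $B=AR$ and $\omega=Az-\xi$, and the Euler equation is

$$R^*A^*(Az-\xi)+\alpha(\hat x+e)=0. \tag{2.5}$$

In case (b) we compare $x$ with an auxiliary point, as Neubauer [11] did for Lipschitz continuous $F'$. Here $R$ and $\bar R$ need not approach each other, and neither need be invertible on $X$. We therefore build the auxiliary point from the minimizer itself.

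**Lemma 2.4** *In case* (b) *there is $\varepsilon_0>0$ such that, whenever $\alpha^\mu+\delta/\sqrt\alpha\le\varepsilon_0$,*

$$\|e\|\lesssim\alpha^\mu+\frac\delta{\sqrt\alpha},\qquad \sqrt{f(\alpha)}\le(1+C\eta)\delta+C_\eta\,\alpha^{\mu+1/2}\quad(0<\eta\le1).$$

*Only $C_\eta$ depends on $\eta$.*

*Proof* For small $\varepsilon_0$ we have $x\in U$. Divide $F$ and $y^\delta$ by $\sqrt\alpha$, and within this proof let the scale and the projections refer to the new $T$. Lemma 2.1 and (2.3) are unaffected. The parameter becomes $1$, the value of $f$ is divided by $\alpha$, and

$$\|\xi\|\le\varepsilon:=\delta/\sqrt\alpha,\qquad \|\hat x\|_\mu\le\beta:=E\alpha^\mu .$$

Put $d=1-\mu$ and $\theta=\mu-\frac12$. The inverses described after Lemma 2.1 exist for the indices $d$, $\frac12$ and $\mu$.

*Step 1: splitting the error.* By (2.5), $G:=\|e\|_d$ is finite and

$$z=-T^{-1}(R^*)^{-1}\hat x+T^{-1}A^*\xi-T^{-1}(R^*)^{-1}e .$$

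The three terms lie in $X_{-d}$, $X_{-1/2}$ and $X_{-\mu}$, respectively. Applying $\bar R^{-1}$ in $X_{-\mu}$ gives $e=e_1+e_2+e_3$ with

$$\|e_1\|_{-d}\lesssim\beta,\qquad\|e_2\|_{-1/2}\lesssim\varepsilon,\qquad\|e_3\|_{-\mu}\lesssim G .$$

By the spectral theorem and Fubini's theorem,

$$\int_0^\infty\Big(K^{2\theta}\|P_Ke_2\|_{-d}^2+K^{-2\theta}\|Q_Ke_2\|_{-\mu}^2\Big)\frac{dK}K=\frac1\theta\|e_2\|_{-1/2}^2 .$$

Hence there is $K\in[1,\exp(\eta^{-2})]$ with

$$\|P_Ke_2\|_{-d}\lesssim\eta K^{-\theta}\varepsilon,\qquad \|Q_Ke_2\|_{-\mu}\lesssim\eta K^\theta\varepsilon .$$

Define

$$p=P_1e_1+P_Ke_2,\qquad q=e-p=Q_1e_1+Q_Ke_2+e_3,\qquad\gamma=K^\theta\beta+\eta\varepsilon .$$

Since $p=P_1p$, both $p$ and $q$ lie in $X$, and (2.3) gives

$$\|p\|\le\|p\|_{-d}\lesssim K^{-\theta}\gamma,\qquad\|\hat x\|_\mu\le K^{-\theta}\gamma,\qquad\|q\|_{-\mu}\lesssim K^\theta(\gamma+G). \tag{2.6}$$

*Step 2: minimality.* As $K^{-\theta}\gamma\le\beta+\varepsilon$, the point $x'=\hat x+p$ lies in $U$ once $\varepsilon_0$ is small, independently of $\eta$. Put $z'=R(x',\hat x)p$ and $z''=R(x,x')q$, so that $z=z'+z''$. Comparing the values of (1.2) at $x$ and $x'$ gives

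$$Z^2:=\|Az''-\xi\|^2+\|q\|^2\le\|\xi\|^2-2\langle Tz',z''\rangle-2\langle\hat x,q\rangle-2\langle p,q\rangle .$$

Since $d+\mu=1$,

$$|\langle Tz',z''\rangle|\le\|z'\|_{-d}\|z''\|_{-\mu}\lesssim\|p\|_{-d}\|q\|_{-\mu}.$$

Thus (2.6) yields

$$Z^2\le\varepsilon^2+C\gamma(\gamma+G+Z). \tag{2.7}$$

*Step 3: bounding $G$.* First, $\|P_1e\|_d\le\|e\|\lesssim\gamma+Z$. Next, (2.5) reads

$$e=-\hat x-R^*Tz'-R^*A^*(Az''-\xi).$$

Since $\|Tz'\|_\mu=\|z'\|_{-d}\lesssim\gamma$, we get

$$\|Q_1e\|_d\le\|\hat x\|_\mu+\|R^*Tz'\|_\mu+\|R^*A^*(Az''-\xi)\|_{1/2}\lesssim\gamma+Z .$$

So $G\lesssim\gamma+Z$, and (2.7) gives $Z\le\varepsilon+C\gamma$. Taking $\eta=1$, we obtain $\|e\|\lesssim\beta+\varepsilon$.

*Step 4: bounding $f$.* Let $u=R^{-1}z'\in X_{-d}$ and $h=P_1u$. Then

$$\|h\|\le\|u\|_{-d}\lesssim\gamma,\qquad \|Az'-Bh\|=\|RQ_1u\|_{-1/2}\lesssim\|u\|_{-d}\lesssim\gamma .$$

Using this $h$ in (2.2), we find for the scaled problem

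$$\sqrt f\le Z+C\gamma\le(1+C\eta)\varepsilon+CK^\theta\beta .$$

Multiplication by $\sqrt\alpha$ gives the second assertion. □

**Theorem 2.5** *Let $\mu$ be attainable. Then every minimizer satisfies*

$$\|x_\alpha^\delta-\hat x\|\lesssim\alpha^\mu+\delta/\sqrt\alpha ,$$

*so that $\mathcal E_{\rm Tik}(\delta)\lesssim\delta^{\kappa(\mu)}$. For small $\delta$, every parameter accepted by Rule 1 satisfies $\alpha\gtrsim\delta^{2/(2\mu+1)}$.*

*Proof* If $\alpha^\mu+\delta/\sqrt\alpha$ is small, the error bound follows from Lemmas 2.3 and 2.4. Otherwise it follows from $\|e\|\le2\rho+\delta/\sqrt\alpha$.

Let $\alpha<1$ be accepted, and take $\alpha'\le2\alpha$ with $f(\alpha')\ge c\delta^2$. The corresponding minimizer lies in $U$ by (2.1) and (2.2). In case (a), Lemma 2.3 gives $(\sqrt c-1)\delta\lesssim(\alpha')^{\mu+1/2}$, as required.

In case (b), the exponent $\frac12$ is attainable by (a). Hence $\alpha'\gtrsim\delta$ and $\delta/\sqrt{\alpha'}\lesssim\sqrt\delta$. For small $\delta$, either $(\alpha')^\mu\ge\varepsilon_0/2$, which suffices, or Lemma 2.4 applies. In the latter case choose $\eta$ with $1+C\eta<\sqrt c$. □

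It remains to control the error when Rule 1 stops at a large parameter.

**Theorem 2.6** *The following estimates hold for small $\delta$.*

1. *If $0<\mu\le\nu$, $L_0\rho<1$ and $L_\mu\rho<1$, then $\mu$ is attainable and $\mathcal E_{\rm rule}(\delta)\lesssim\delta^{\kappa(\mu)}$.*
2. *If $L_0>L_1$, $\frac{1-\nu}3\le s\le\frac12$ and $L_s\rho<1$, then $\mu=\min\{\nu,1-s\}$ is attainable and*
$$\mathcal E_{\rm rule}(\delta)\lesssim\delta^{\kappa(\mu)}+\delta^{\frac{2\nu}{3(\nu+s)}} .$$

*Proof* We have $L_t\rho<1$ for $t\in[0,\mu]$ in part 1 and for $t\in[s,1]$ in part 2. If $\mu>\frac12$, this gives (b). If $\mu\le\frac12$, it gives (a) with $\nu'=\mu$, the index being $\mu$ in part 1 and $\frac12$ in part 2.

Put $\tau=\delta^{2/(2\mu+1)}$ and let $(\alpha,x)$ be accepted, with $\alpha<\infty$. Theorem 2.5 gives

$$\alpha\gtrsim\tau,\qquad\delta/\sqrt\alpha\lesssim\tau^\mu,\qquad x\in U,\qquad\|e\|\lesssim\alpha^\mu .$$

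Let $h$ attain the minimum in (2.2) and put $\zeta=\omega-Bh$. Then $B^*\zeta=\alpha h$, $\|\zeta\|\lesssim\delta$ and $\|h\|\lesssim\delta/\sqrt\alpha$. Split $z=z_1+z_2$ with $z_1=Rh$. Since $Az_2=\zeta+\xi$,

$$\|z_1\|\lesssim\delta/\sqrt\alpha,\qquad\|z_2\|_{-1/2}\lesssim\delta .$$

The Euler equation (2.5) becomes

$$w:=x+h=-\alpha^{-1}R^*Tz_1,\qquad\text{so that}\qquad\|w\|_1\lesssim\Lambda:=\delta\alpha^{-3/2}. \tag{2.8}$$

Also $w=\hat x+e+h$. Estimating $Q_\alpha w$ and $P_\alpha w$ by (2.3), we obtain

$$\|w\|_\mu\le\alpha^{1-\mu}\|w\|_1+\|\hat x\|_\mu+\alpha^{-\mu}(\|e\|+\|h\|)\lesssim1 .$$

From $e=w-\hat x-h$ we now get two bounds, valid for every $t>0$:

$$\|Q_te\|\lesssim t^\mu+\tau^\mu,\qquad\|Q_te\|\lesssim t\Lambda+t^\nu+\tau^\mu. \tag{2.9}$$

*Part 1.* Let $m=\min\{\mu,\frac12\}$. We have $\|z_2\|\lesssim\|e\|+\tau^\mu$, so interpolation gives

$$\|P_\tau e\|\le\|\bar R^{-1}z_1\|+\tau^{-m}\|\bar R^{-1}z_2\|_{-m}\lesssim\tau^\mu+(\tau^\mu)^{2m}(\|e\|+\tau^\mu)^{1-2m}.$$

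By the first bound in (2.9), the right-hand side also bounds $\|e\|$. Since $m>0$, this implies $\|e\|\lesssim\tau^\mu$.

*Part 2.* Since $1-s\ge s$, the operator $R^*$ is invertible on $X_{1-s}$. Thus (2.8) gives $\|z_1\|_{-s}=\|Tz_1\|_{1-s}\lesssim\alpha\|w\|_{1-s}$. Inverting $\bar R$ on $X_{-s}$ and on $X_{-1/2}$, we find for $t\ge\tau$

$$\|P_te\|\lesssim t^{-s}\alpha\|w\|_{1-s}+t^{-1/2}\delta\le t^{-s}\alpha\|w\|_{1-s}+\tau^\mu. \tag{2.10}$$

Put $\gamma=\delta^{2/(3(\nu+s))}$. Note that $\gamma^{-s}\delta^{2/3}=\gamma^\nu$ and $\alpha=\delta^{2/3}\Lambda^{-2/3}$.

Suppose that $\nu\le1-s$. Then $\mu=\nu$, $\gamma\ge\tau$ and $1-s\le(2+\nu)/3$. Therefore

$$\alpha\|w\|_{1-s}\le\alpha\|w\|_\nu^{1/3}\|w\|_1^{2/3}\lesssim\delta^{2/3}.$$

Taking $t=\gamma$ in (2.9) and (2.10) gives $\|e\|\lesssim\gamma^\nu$.

Suppose that $\nu>1-s$. Then $\mu=1-s$ and $\|w\|_{1-s}\lesssim\min\{1,\Lambda\}$. With $\Gamma=\max\{1,\Lambda\}$, this gives $\alpha\|w\|_{1-s}\lesssim\delta^{2/3}\Gamma^{-2/3}$. Take $t=\max\{\tau,\gamma/\Gamma\}$. As $s<\frac23$, (2.10) gives $\|P_te\|\lesssim\gamma^\nu+\tau^\mu$. The same estimate holds for $Q_te$, by the first bound in (2.9) if $t=\tau$ and by the second otherwise.

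Finally, if $\alpha=\infty$, put $h=z_1=w=0$ and $\zeta=\omega$. The arguments above, with these terms omitted and $t=\tau$, give $\|e\|\lesssim\tau^\mu$ in both parts. □

**Remark 2.7** For $L_0=L_1=L$, condition (1.4) gives the radius $(\sqrt2-1)/L$, whereas $\rho_{\rm rule}=1/L$. For $L_0=1$, $L_1=100$ and $\nu=\frac12$, it gives less than $0.01$, whereas $\rho_{\rm rule}=0.1$. For $L_0=2^{12}$, $L_1=1$ and $\nu=\frac34$, the three radii of Theorem 1.3 are $2^{-11}$, $2^{-9}$ and $2^{-6}$.

## 3 Extremal examples

All examples come from one construction. Fix $0<\rho'<\rho$, and choose $0<\eta\le1$ so small that

$$L_j\rho'+\eta\le L_j(\rho-3\eta),\qquad j=0,1 .$$

Constants may now depend on $\rho'$ and $\eta$, and $\asymp$ denotes a two-sided estimate. Put $t_0=\rho-\eta$. Let $\psi$ be a smooth function with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[\rho-2\eta,\infty)$ and $0\le\psi'\le1/(\rho-3\eta)$.

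**Lemma 3.1** *Let $H$ be a Euclidean space, $S$ a positive diagonal matrix with $\|S\|\le1$, and $N$ a matrix with*

$$\|N\|\le L_0\rho',\qquad\|S^2NS^{-2}\|\le L_1\rho' .$$

*Let $g:\mathbb R\to H$ be smooth, with $g=0$ on $(-\infty,\rho-2\eta]$ and $\|g'\|\le\eta$. Then, on $X=Y=\mathbb R\times H$, the map*

$$F(t,w)=\big(t,\ S(w+\psi(t)Nw-g(t))\big) \tag{3.1}$$

*satisfies Assumption 1.1 with $x_0=0$ and any $r$. The point $\hat x=(t_0,\hat w)$ satisfies Assumption 1.2 whenever $\|S^{-2\nu}\hat w\|\le\eta$.*

*Proof* Here $A=\operatorname{diag}(1,S)$ and $F'(t,w)=A(I+\Phi)$, where

$$\Phi(k,h)=\big(0,\ \psi(t)Nh+k\psi'(t)Nw-kg'(t)\big).$$

We have $\psi(t)\le|t|/(\rho-3\eta)$ and $\|g'(t)\|\le\eta|t|/(\rho-3\eta)$. For $j=0,1$, the Cauchy–Schwarz inequality gives

$$\|T^j\Phi(k,h)\|\le\frac{L_j\rho'\big(|t|\|S^{2j}h\|+|k|\|w\|\big)+\eta|t||k|}{\rho-3\eta}\le L_j\|(t,w)\|\,\|T^j(k,h)\|.$$

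For $j=0$ this is condition 1. For $j=1$ it gives condition 2, because $\Phi^*T=T(T\Phi T^{-1})^*$. Finally, $\|\hat x\|\le\|\hat x\|_\nu\le t_0+\eta=\rho\le E$. □

Write $J=S(I+N)$. In every example below, $I+\psi(t)N$ is invertible for all $t$, so that (1.1) has exactly one solution.

**Lemma 3.2** *Let $S$, $N$ and $\hat w$ be as in Lemma 3.1, let $0<\beta\le1$, and suppose that $\|J^{-1}\|^2\le1/\beta$. Then*

$$\mathcal E_{\rm Tik}(\delta)\ge\min\Big\{\eta,\ \frac\delta{2\sqrt\beta},\ \frac b2\Big\},\qquad b:=\beta\|(J^*J)^{-1}\hat w\| .$$

*In particular, if $b\gtrsim\beta^\mu$ can be arranged for every small $\beta$, then $\mathcal E_{\rm Tik}(\delta)\gtrsim\delta^{\kappa(\mu)}$.*

*Proof* Take $g=0$. Add to $H$ one coordinate on which $S=\sqrt\beta$, $N=0$ and $\hat w=0$, and perturb the data by $\delta$ in that coordinate.

A minimizer with error less than $\eta$ lies in the open half-space $t>\rho-2\eta$, where $F$ is linear. It therefore solves the linear normal equations. If $\alpha\le\beta$, its error in the new coordinate is $\sqrt\beta\,\delta/(\beta+\alpha)\ge\delta/(2\sqrt\beta)$. If $\alpha\ge\beta$, its error in $H$ is

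$$\|\alpha(J^*J+\alpha I)^{-1}\hat w\|\ge\|\beta(J^*J+\beta I)^{-1}\hat w\|\ge b/2,$$

since $J^*J\ge\beta I$. For the last assertion take $\beta=\delta^{2/(2\mu+1)}$. □

**Example 3.3** Let $H=\mathbb R$ and $g=0$. The choice $S=\sqrt\beta$, $N=0$, $\hat w=\eta\beta^\nu$ gives $b=\eta\beta^\nu$. For $\beta^{\nu+1/2}=\delta$, the images of $(t_0,\hat w)$ and $(t_0,0)$ are at most $\delta$ apart. Hence, for every $\rho$,

$$\mathcal E_{\rm Tik}(\delta)\gtrsim\delta^{\kappa(\nu)},\qquad\mathcal E_{\rm opt}(\delta)\gtrsim\delta^{\kappa(\nu)}. \tag{3.2}$$

In range V, choose $\rho'$ with $L_0\rho'\ge1$ and $L_1\rho'\ge1$. Take $S=1$, $N=\delta-1$, $\hat w=\eta$ and $\beta=\delta^2$. The same two arguments give

$$\mathcal E_{\rm Tik}(\delta)\gtrsim1,\qquad\mathcal E_{\rm opt}(\delta)\gtrsim1. \tag{3.3}$$

In the remaining examples, $\rho'$ and $\rho$ lie strictly between $1/L_0$ and $1/L_1$. Define $\sigma'$ by $L_{\sigma'}\rho'=1$, choosing $\rho'$ so that $\sigma'\ne\frac12$. Put

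$$a=L_0\rho',\qquad\lambda=\min\{L_0/L_1,\ L_1/L_0\}.$$

Let $H$ have the orthonormal basis $\mathbf e_0,\dots,\mathbf e_M$, and let $S\mathbf e_n=\lambda^{n/2}\mathbf e_n$. Let $V$ be the shift $V\mathbf e_n=\mathbf e_{n+1}$, with $V\mathbf e_M=0$. Then

$$S^2VS^{-2}=\lambda V,\qquad S^2V^*S^{-2}=\lambda^{-1}V^* .$$

**Example 3.4** Let $L_0<L_1$, so that $a=\lambda^{\sigma'}<1$. The matrix $N=-aV^*$ satisfies the hypotheses of Lemma 3.1, and $\|J^{-1}\|^2\le(1-a)^{-2}\lambda^{-M}$. Take the largest $M$ for which this bound is at most $1/\beta$. Then $\lambda^M\asymp\beta$. The last coordinate of

$$(J^*J)^{-1}\mathbf e_0=(I-aV^*)^{-1}S^{-2}(I-aV)^{-1}\mathbf e_0$$

equals $(a/\lambda)^M$. So $\hat w=\eta\mathbf e_0$ gives $b\gtrsim\beta^{\sigma'}$, and

$$\mathcal E_{\rm Tik}(\delta)\gtrsim\delta^{\kappa(\sigma')}. \tag{3.4}$$

**Example 3.5** Let $L_0>L_1$, so that $a=\lambda^{-\sigma'}>1$. Now $N=-aV$ satisfies the hypotheses of Lemma 3.1. The nonzero entries of $J^{-1}$ are $a^{n-k}\lambda^{-k/2}$ for $0\le k\le n\le M$. Summing their squares gives

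$$\|J^{-1}\|^2\le C\lambda^{-\ell M},\qquad\ell=\max\{1,2\sigma'\}.$$

Take the largest $M$ for which this bound is at most $1/\beta$. Then $\lambda^{\ell M}\asymp\beta$. Since $J^*\mathbf e_0=\mathbf e_0$,

$$(J^*J)^{-1}\mathbf e_0=J^{-1}\mathbf e_0=u:=\sum_{n=0}^Ma^n\mathbf e_n .$$

So $\hat w=\eta\mathbf e_0$ gives $b\gtrsim\beta a^M\asymp\beta^{1-\sigma'/\ell}$.

If $\sigma'>\frac12$, we also use $\hat w=\eta\lambda^{\nu M}\mathbf e_M$. From

$$\|(J^*J)^{-1}\mathbf e_M\|\ge\|(J^*)^{-1}\mathbf e_M\|^2\ge a^{2M}\asymp1/\beta$$

we get $b\gtrsim\beta^{\nu/(2\sigma')}$. Altogether,

$$\mathcal E_{\rm Tik}(\delta)\gtrsim\begin{cases}\delta^{\kappa(1-\sigma')},&\sigma'<\frac12,\\[2pt] \delta^{1/2}+\delta^{\nu/(\nu+\sigma')},&\sigma'>\frac12.\end{cases} \tag{3.5}$$

Next, given a small $\varepsilon>0$, choose instead the largest $M$ with $\varepsilon\|S^{-2\nu}u\|\le\eta$. Then $\lambda^{(\nu+\sigma')M}\asymp\varepsilon$. The point $(t_0,\varepsilon u)$ satisfies Assumption 1.2, and

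$$J(\varepsilon u)=\varepsilon\mathbf e_0,\qquad\|\varepsilon u\|\ge\varepsilon a^M\gtrsim\varepsilon^{\nu/(\nu+\sigma')}. \tag{3.6}$$

Taking $g=0$ and $\varepsilon=\delta$, and comparing this point with $(t_0,0)$, we obtain

$$\mathcal E_{\rm opt}(\delta)\gtrsim\delta^{\nu/(\nu+\sigma')}. \tag{3.7}$$

In the last example Rule 1 stops too early.

**Example 3.6** Keep $S$ and $N$ from Example 3.5. For small $\delta$, define $\alpha_\delta$, $t_*$ and $\varepsilon$ by

$$\frac{t_0^2\alpha_\delta^3}{(1+\alpha_\delta)^3}=c\delta^2,\qquad t_*=\frac{t_0}{1+\alpha_\delta/2},\qquad\varepsilon=\frac\eta2(t_0-t_*)\asymp\delta^{2/3}.$$

Then $t_*>\rho-2\eta$. Let $g=\chi\mathbf e_0$, where $\chi$ is smooth, $\chi=0$ on $(-\infty,t_*]$, $0\le\chi'\le\eta$ and $\chi(t_0)=\varepsilon$. Choose $M$ as for (3.6) and put $\hat x=(t_0,\varepsilon u)$. Then $y=F(\hat x)=(t_0,0)$, and we take $y^\delta=y$.

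The functional (1.2) is at least

$$(t-t_0)^2+\alpha t^2+\alpha\|w\|^2 .$$

This quadratic has the unique minimizer $(t_0/(1+\alpha),0)$. For $\alpha\ge\alpha_\delta/2$ the two functions agree at that point, so it is also the unique minimizer of (1.2). The derivative of $F$ there is block diagonal with first block $1$, and the residual lies in the first coordinate. Hence

$$f(\alpha)=\frac{t_0^2\alpha^3}{(1+\alpha)^3},\qquad\alpha\ge\alpha_\delta/2 .$$

Thus $\alpha_\delta$ is the largest root of $f(\alpha)=c\delta^2$, and halving from $\alpha=1$ stops in $(\alpha_\delta/2,\alpha_\delta]$. For either choice the error is at least $\|\varepsilon u\|$. By (3.6),

$$\mathcal E_{\rm rule}(\delta)\gtrsim\delta^{\frac{2\nu}{3(\nu+\sigma')}}. \tag{3.8}$$

*Proof of Theorem 1.4* The lower bounds on the errors follow from (3.2)–(3.5), (3.7), (3.8) and $\mathcal E_{\rm Tik}\le\mathcal E_{\rm rule}$. Here we let $\rho'\uparrow\rho$, so that $\sigma'\to\sigma$.

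For the upper bound on $\mathcal E_{\rm opt}$, apply Theorem 2.2. In ranges I–III there is $s\in(0,\frac12]$ with $L_s\rho<1$, and in range IV we let $s\downarrow\sigma$. The remaining upper bounds are obtained as follows.

- In range I, use part 1 of Theorem 2.6 with $\mu=\nu$.
- In range II, use the same part with $\mu\uparrow\min\{\nu,\sigma\}$.
- In range III, use part 2 of Theorem 2.6 and Theorem 2.5, with $s\downarrow\max\{\sigma,\frac{1-\nu}3\}$.
- In range IV, use Theorem 2.5 in case (a), with $s\downarrow\sigma$ and $\nu'=\min\{\nu,s\}$.
- In range V, all three errors are bounded. Indeed, $\mathcal E_{\rm opt}\le2\rho$, and by (2.1) and (2.2) every accepted $\alpha<1$ satisfies $(c-1)\delta^2\le2\alpha\rho^2$. □

*Proof of Theorem 1.3* Let $\rho<\rho_\bullet$. If $L_0\le L_1$, part 1 of Theorem 2.6 with $\mu=\nu$ bounds $\mathcal E_{\rm rule}$ and $\mathcal E_{\rm Tik}$, and Theorem 2.2 with a small $s>0$ bounds $\mathcal E_{\rm opt}$.

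If $L_0>L_1$, part 2 of Theorem 2.6 with $s=(1-\nu)/3$ bounds $\mathcal E_{\rm rule}$, and Theorem 2.2 with $s=\frac12$ bounds $\mathcal E_{\rm opt}$. For $\mathcal E_{\rm Tik}$ we use Theorem 2.5, since $\nu$ is attainable by (a) with $s=\frac12$ if $\nu\le\frac12$, and by (b) otherwise.

Now let $\rho>\rho_\bullet$. The errors are nondecreasing in $\rho$, so we may take $\rho$ only slightly larger than $\rho_\bullet$. Theorem 1.4 then gives $k_\bullet<\kappa(\nu)$. Its undetermined entry is not needed, because $(1-\nu)/3<\frac12$. □

**Remark 3.7** The operators above depend on $\delta$, as a worst-case error permits. The losses in (3.4) and (3.5) also occur for a fixed ill-posed problem. Given examples with $b\gtrsim\beta^\mu$, form the orthogonal sum of the enlarged spaces from Lemma 3.2 for $\beta=2^{-k}$, $k\ge k_0$, and divide the $k$th vector $\hat w$ by $2k$. Then (3.1), with $g=0$, defines a smooth and weakly sequentially continuous map on $\ell^2$, and the proofs of Lemmas 3.1 and 3.2 still apply. For this single pair $(F,\hat x)$ and every small $\delta$, there are data for which every minimizer, for every $\alpha$, has error $\gtrsim\delta^{\kappa(\mu)}/|\ln\delta|$.
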